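# The nuclear norm threshold is the computational threshold for stable low-rank matrix recovery with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex methods for $\ell_p$ regularized matrix optimization are motivated by the hope that they recover low-rank matrices under weaker conditions than the nuclear norm. We show that, in the worst case over smooth convex losses, no efficient method tolerates a larger restricted isometry constant. Suppose that all Hessians of the loss have restricted isometry constant $\delta$ of order $\lceil tr\rceil$, where $t\ge 4/3$. If $\delta<\sqrt{1-1/t}$, an argument of Cai and Zhang shows that the nuclear norm recovers every nearly stationary matrix of rank $r$, with error proportional to its gradient. If $\delta>\sqrt{1-1/t}$, we prove that every algorithm with such a guarantee needs $e^{\Omega(n^2)}$ gradient evaluations on some $n\times n$ instances with $r$ proportional to $n$. For explicitly given losses, no such algorithm runs in polynomial time unless NP = RP. For every fixed rank $r$ and every $k\ge r$, we also determine the threshold for the ratio of the upper curvature at rank $k$ to the lower curvature at rank $r+k$: it is $1+4k/r$. The hard losses are not quadratic. For least squares we prove a weaker result: at this last threshold, the number of operator products required jumps from a dimension-free quantity to $\Omega(n)$.

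**Keywords** Low-rank matrix optimization; $\ell_p$ regularization; restricted isometry property; null space property; oracle complexity; NP-hardness

**MSC(2010)** 90C26 · 90C60 · 68Q17

## 1 Introduction

This paper asks what can be gained from the $\ell_p$ regularized matrix optimization problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda\|X\|_p^p,\qquad \|X\|_p^p=\sum_i\sigma_i^p(X),\tag{1.1}$$

where $f$ is a smooth loss, $\lambda>0$ and $0<p<1$. The basic example is

$$f(X)=\tfrac12\|\mathcal A(X)-b\|_2^2\tag{1.2}$$

with a linear map $\mathcal A$. In applications the target is a matrix $Z$ of rank at most $r$ at which $\nabla f$ is small. One wants to find it with an error proportional to the size of $\nabla f(Z)$. We call this task *stable recovery*.

At $p=1$ the penalty is the nuclear norm, whose power for (1.2) is known exactly. It recovers all matrices of rank $r$ from exact data if and only if every nonzero $H\in\ker\mathcal A$ has the null space property [16]

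$$\sum_{i\le r}\sigma_i(H)<\sum_{i>r}\sigma_i(H).\tag{1.3}$$

For $t\ge4/3$, Cai and Zhang [2] proved that it succeeds when the restricted isometry constant of order $tr$ is below

$$\delta_t:=\sqrt{1-1/t},$$

and that it can fail above this value. The extremal example for $\delta_2=1/\sqrt2$ goes back to Davies and Gribonval [6]. Sharp constants for rank-restricted nuclear norm regularization are studied in [14,23].

Global minimizers with $p<1$ succeed under weaker conditions [4,21]. This has motivated many algorithms for (1.1), such as iterative reweighting [13] and the singular value half thresholding (SVHT) algorithm of Peng, Zhang and Yi [17]. Those authors allow a general smooth $f$. They expect their nonconvex approximation to give low-rank solutions under weaker conditions than convex approximations do.

Earlier results do not decide whether an efficient algorithm can have such an advantage for general losses. The landscape guarantees in [22] require a constant of order $2r$ of at most $1/3$, or below $1/2$ for rank one. Liu and Barber [12] find the best thresholding operators, but only within one iterative scheme. The NP-hardness of $\ell_p$ regularization [5] does not address restricted isometries. Lin, Mirrokni and Woodruff [11] show, under the Small-Set Expansion Hypothesis, that the linear dependence of the output sparsity on the condition number [1] cannot be replaced by a smaller power. That result does not locate a recovery threshold.

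We locate the threshold for convex losses whose Hessians all satisfy the stated curvature bounds.

- For $t\ge4/3$, stable recovery is efficiently solvable below $\delta_t$. Above $\delta_t$, with rank proportional to the dimension, it needs exponentially many gradient evaluations and is NP-hard under randomized reductions (Theorem 3.12).
- This is a case of a general result. Every matrix with rational singular values that violates (1.3) produces hard instances (Theorem 3.10).
- On hard instances just above $\delta_t$, the global minimizers of (1.1) do recover $Z$, for any prescribed $p<1$. The advantage of the $\ell_p$ model therefore exists but cannot be reached efficiently (Theorem 4.1).
- For every fixed rank, including rank one, we find the exact threshold for a curvature condition with two orders (Theorem 4.3).

The coincidence of the two thresholds has a simple cause. When (1.3) fails, one can arrange many low-rank matrices symmetrically around a common mean. A convex penalty cannot prefer one of them to the mean. By the same symmetry, the loss can have an almost flat valley from the mean to one of them, which is invisible from all uncorrelated points.

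Hiding a solution by symmetry is modelled on Vondrák's work on submodular maximization [20]. Turning an oracle bound into NP-hardness by list decoding is an idea of Dobzinski and Vondrák [7]. The positive side adapts [2] and is included for completeness. Our contributions are the passage from a violation of (1.3) to a symmetric instance, and a convex hiding construction that loses arbitrarily little curvature.

The exponential and NP-hardness bounds use nonquadratic losses, and we do not claim them for (1.2). For (1.2) we prove a linear lower bound on the number of products with $\mathcal A$ and $\mathcal A^*$ (Theorem 4.4).

Section 2 gives the definitions and the tools that we cite. Section 3 proves the main theorems. Section 4 treats problem (1.1), fixed rank and least squares, and Section 5 concludes.

## 2 Preliminaries

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $X_{[r]}$ for a truncated SVD of rank at most $r$. For a quadratic form $Q$, the associated bilinear form is $Q(\cdot,\cdot)$. We use the inequalities of von Neumann and Mirsky in the forms

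$$|\langle X,K\rangle|\le\|X_{[s]}\|_F\|K\|_F\quad\text{if }\operatorname{rank}K\le s,\tag{2.1}$$

$$\|\sigma(X)-\sigma(Y)\|_1\le\|X-Y\|_*,\qquad\|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_F.\tag{2.2}$$

The letter $c$ denotes positive constants that may change from line to line. They do not depend on the matrix size.

**Definition 2.1** *A $C^2$ function $f$ satisfies the restricted curvature condition $\mathrm{RC}(\mu,s;L,k)$, where $0<\mu\le L$, if at every $X$*

$$\nabla^2f(X)[K,K]\ge\mu\|K\|_F^2\ \text{ for }\operatorname{rank}K\le s,\qquad \nabla^2f(X)[K,K]\le L\|K\|_F^2\ \text{ for }\operatorname{rank}K\le k.$$

*We write $\mathrm{RIP}(\delta,s)$ for $\mathrm{RC}(1-\delta,s;1+\delta,s)$.*

For (1.2), this is the usual restricted isometry property.

**Definition 2.2** *An instance of stable recovery consists of $f$, $r$ and $\eta>0$ such that some $Z$ has $\operatorname{rank}Z\le r$ and $\|\nabla f(Z)\|\le\eta$. An algorithm has factor $C$ if, with probability at least $1/2$, its output $\hat X$ satisfies $\|\hat X-Z\|_F\le C\sqrt r\,\eta$ for every such $Z$.*

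If $s\ge2r$, a minimizer $\hat X$ of $f$ over the matrices of rank at most $r$ satisfies
$$\tfrac\mu2\|\hat X-Z\|_F^2\le\eta\sqrt{2r}\,\|\hat X-Z\|_F.$$
With unlimited computation, a constant factor is therefore attainable under $\mathrm{RIP}(\delta,2r)$ for every $\delta<1$.

We use two models of access to $f$. A *query* returns the value and the derivatives of $f$ at a chosen point. A loss is *explicitly given* if we receive a program that computes $f(X)$ and $\nabla f(X)$ at rational $X$ in polynomial time.

**Definition 2.3** *Stable recovery is intractable on a class of instances if the following hold for some $c>0$.*

*(i) For infinitely many $n$ and all $C\ge1$, every query algorithm with factor $C$ makes at least $\frac14e^{c\,rn/C^2}-1$ queries on some $n\times n$ instance of rank parameter $r$.*

*(ii) Unless NP = RP, no randomized polynomial-time algorithm has factor $n^c$ on the explicitly given instances.*

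We will need three known results.

**Lemma 2.4** ([15, Theorem 5.17]) *Let $\Phi$ be $\Lambda$-Lipschitz, in the Frobenius norm, on the block diagonal group $\prod_jSO(n_j)$, and let $n_0=\min_jn_j$. Under Haar measure,*
$$\mathbb P(\Phi\ge\mathbb E\Phi+u)\le\exp\big(-(n_0-2)u^2/(24\Lambda^2)\big)\qquad(u>0).$$

**Lemma 2.5** ([8]) *Given $\mathcal S\subseteq\mathbb F_q^2$ and $D\ge1$, one can list in polynomial time all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{D|\mathcal S|}$ points of $\mathcal S$.*

**Lemma 2.6** ([19]) *Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Then NP = RP.*

## 3 The computational threshold for convex losses

We first treat the range in which the nuclear norm succeeds. We then construct the hard losses and analyze their complexity.

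### 3.1 Recovery below the threshold

We consider two regimes.

**(R1)** $\mathrm{RIP}(\delta,s)$ holds with $s=\lceil tr\rceil$, $t>1$ and $0<\delta<\delta_t$.

**(R2)** $\mathrm{RC}(\mu,s;L,k)$ holds with $s=r+k$ and $L/\mu<1+4k/r$.

Constants in this subsection depend only on $(t,\delta)$ or on $(\mu,L,k/r)$. The next lemma uses the polytope argument of [2].

**Lemma 3.1** *There are $\rho\in[0,1)$ and $C_1$ such that every positive semidefinite form $Q$ obeying the bounds of (R1) or (R2) satisfies*
$$\|E_{[r]}\|_F\le\frac{\rho}{\sqrt r}\|E-E_{[r]}\|_*+C_1\sqrt{Q(E)}\qquad\text{for all }E.$$

**Proof** Put $T=\|E-E_{[r]}\|_*$ and $\vartheta=T/(s-r)$. Let $G$ consist of $E_{[r]}$ and those further singular components of $E$ that exceed $\vartheta$. If there are $j$ such components, then $j\le s-r$. The remaining singular values lie in $[0,\vartheta]$ and sum to at most $(s-r-j)\vartheta$.

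The vertices of this polytope have entries in $\{0,\vartheta\}$, at most $s-r-j$ of them nonzero. Hence $E-G=\mathbb EU$ for a random matrix $U$ orthogonal to $G$, with
$$\operatorname{rank}U\le s-r,\qquad\operatorname{rank}G+\operatorname{rank}U\le s,\qquad\mathbb E\|U\|_F^2\le T^2/(s-r).$$

In (R1),
$$4\delta\,Q(G,E)=\mathbb E\big[Q((1+\delta)G+\delta U)-Q((1-\delta)G-\delta U)\big]\ge2\delta(1-\delta^2)\|G\|_F^2-2\delta^3\,\mathbb E\|U\|_F^2.$$
In (R2),
$$4Q(G,E)=\mathbb E\big[Q(2G+U)-Q(U)\big]\ge4\mu\|G\|_F^2-(L-\mu)\,\mathbb E\|U\|_F^2.$$
Both give $Q(G,E)\ge c\,(\|G\|_F^2-\rho^2T^2/r)$, where respectively
$$\rho^2=\frac{\delta^2}{(1-\delta^2)(t-1)}<1,\qquad\rho^2=\frac{(L-\mu)r}{4\mu k}<1.$$

Moreover, $Q(G)\le2\|G\|_F^2$ in (R1). In (R2), splitting $G$ into orthogonal pieces of rank at most $k$ gives $Q(G)\le L\lceil s/k\rceil\|G\|_F^2$. The Cauchy–Schwarz inequality now yields
$$\|G\|_F^2\le C_1\|G\|_F\sqrt{Q(E)}+\rho^2T^2/r.$$
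The claim follows because $\|E_{[r]}\|_F\le\|G\|_F$. □

Put $\zeta=(1-\rho)/4$ and $\Phi_\lambda=f+\lambda\|\cdot\|_*$.

**Lemma 3.2** *Let $f$ be convex and satisfy (R1) or (R2). Suppose that $\operatorname{rank}Z\le r$, $\|\nabla f(Z)\|\le\zeta\lambda$ and*
$$\Phi_\lambda(X)\le\Phi_\lambda(Z)+r\lambda^2.\tag{3.1}$$
*Then $\|X-Z\|_*\le C_2r\lambda$ and $\|X-Z\|_F\le C_2\sqrt r\lambda$ for a constant $C_2$.*

**Proof** Let $E=X-Z$, $S=\|E_{[r]}\|_*$ and $T=\|E\|_*-S$. The form $Q=2\int_0^1(1-u)\nabla^2f(Z+uE)\,du$ satisfies the assumptions of Lemma 3.1, so $S\le\rho T+C_1\sqrt{rQ(E)}$. By (2.2), $\|X\|_*\ge\|Z\|_*-S+T$. Taylor's formula and (3.1) give
$$\tfrac12Q(E)+\lambda\big[(1-\zeta)T-(1+\zeta)S\big]\le r\lambda^2.$$
Consequently,
$$\tfrac12Q(E)+2\zeta\lambda T\le r\lambda^2+2C_1\lambda\sqrt{rQ(E)}.$$
Thus $Q(E)=O(r\lambda^2)$ and $S,T=O(r\lambda)$. To finish, apply Lemma 3.1 together with $\|E-E_{[r]}\|_F^2\le ST/r$. □

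**Theorem 3.3** *For convex losses in (R1) or (R2), stable recovery with a constant factor is achieved with $O\big(r\log(2+\|\nabla f(0)\|/\eta)\big)$ gradient evaluations and polynomial additional computation.*

**Proof** Start with the least $\lambda$ of the form $2^i\eta/\zeta$, $i\ge0$, that is at least $\|\nabla f(0)\|$. Then $X=0$ minimizes $\Phi_\lambda$ and satisfies (3.1). We halve $\lambda$ until it equals $\eta/\zeta$, restoring (3.1) after each halving by the conditional gradient method [9].

Let $X^0$ satisfy (3.1) for $2\lambda$. By Lemma 3.2, $Z$ lies in the nuclear norm ball with centre $X^0$ and radius $R=2C_2r\lambda$. Let $V^j$ minimize $\langle\nabla f(X^j),V\rangle+\lambda\|V\|_*$ over this ball to within $r\lambda^2/2$. This subproblem is a semidefinite program. Set
$$X^{j+1}=(1-\alpha_j)X^j+\alpha_jV^j,\qquad\alpha_j=2/(j+2).$$

Convexity and the upper bound at rank one imply $\nabla^2f[K,K]\le L\|K\|_*^2$ for all $K$, with $L=1+\delta$ in (R1). Hence $\Delta_j=\Phi_\lambda(X^j)-\Phi_\lambda(Z)-r\lambda^2/2$ satisfies
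$$\Delta_{j+1}\le(1-\alpha_j)\Delta_j+2LR^2\alpha_j^2.$$
By induction, $\Delta_j\le8LR^2/(j+2)$ for $j\ge1$. So (3.1) holds after $O(r)$ steps. Lemma 3.2 at the last value of $\lambda$ gives the factor $C_2/\zeta$. □

### 3.2 Scheme of the hard losses

Fix rational numbers $0<\epsilon\le1/2$ and $0<\tau\le\epsilon/3$. Let $\varphi$ be the $C^1$ function that vanishes outside $[0,2+2/\epsilon]$ and has

$$\varphi'(x)=\begin{cases}x,&0\le x\le1,\\1-\epsilon(x-1),&1\le x\le1+2/\epsilon,\\x-2-2/\epsilon,&1+2/\epsilon\le x\le2+2/\epsilon.\end{cases}$$

Put $\psi(y)=\tau^{-1}\int_\tau^{2\tau}\varphi(y-u)\,du$. This is a piecewise cubic $C^2$ function supported in $[\tau,5/\epsilon]$, and

$$0\le\psi\le1/\epsilon,\qquad|\psi'|\le1,\qquad-\epsilon\le\psi''\le1,\qquad\psi'(1)=1-\tfrac32\tau.\tag{3.2}$$

Let $A$ and $H\ne0$ be matrices. Write $h=H/\|H\|_F$ and $K_\perp=K-\langle K,h\rangle h$. Define

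$$\chi(Y)=\Big(1-\frac{\epsilon^2}{49}\|Y_\perp\|_F^2\Big)_+^3,\qquad g(Y)=\psi(\langle Y,h\rangle)\,\chi(Y),$$

$$f_0(X)=\tfrac12\|X-A\|_F^2,\qquad f_H(X)=f_0(X)-\|H\|_F^2\;g\Big(\frac{X-A}{\|H\|_F}\Big).\tag{3.3}$$

Let $\tilde f_H$ be defined in the same way with $g/(1-\frac32\tau)$ in place of $g$. When $A$, $H$ and $X$ are rational, the values and gradients of both functions are rational and are computable in polynomial time.

We say that $X$ is *$\gamma$-aligned* with $H$ if
$$X\ne A\quad\text{and}\quad|\langle X-A,H\rangle|\ge\gamma\|X-A\|_F\|H\|_F.$$

**Lemma 3.4** *Let $Z=A+H$ and $\gamma=\epsilon\tau/9$.*

*(i) For all $X$ and $K$,*
$$(1-\epsilon)\|K_\perp\|_F^2\le\nabla^2f_H(X)[K,K]\le(1+\epsilon)\|K\|_F^2.\tag{3.4}$$
*In particular, $f_H$ is convex. The Hessians of $f_H$ and $\tilde f_H$ differ by at most $\epsilon$ in operator norm.*

*(ii) $\nabla f_H(Z)=\frac32\tau H$ and $\nabla\tilde f_H(Z)=0$.*

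*(iii) If $X$ is not $\gamma$-aligned with $H$, then $f_H=\tilde f_H=f_0$ in a neighbourhood of $X$.*

**Proof** Let $u=\epsilon^2\|Y_\perp\|_F^2/49$. For $u\le1$ we have $u\le1-(1-u)^3$. Direct differentiation therefore gives, everywhere,
$$\|\nabla\chi\|_F\le\tfrac{6\epsilon}7\sqrt{1-\chi},\qquad|\nabla^2\chi[K,K]|\le\tfrac{6\epsilon^2}{49}\|K_\perp\|_F^2.$$
With $x=\langle K,h\rangle$,
$$\nabla^2g[K,K]=\psi''\chi x^2+2\psi'x\langle\nabla\chi,K_\perp\rangle+\psi\,\nabla^2\chi[K,K].$$
By (3.2), the second term is at most $\epsilon(1-\chi)x^2+\frac{36}{49}\epsilon\|K_\perp\|_F^2$ in absolute value. The third is at most $\frac6{49}\epsilon\|K_\perp\|_F^2$ in absolute value. Hence
$$-\epsilon\|K\|_F^2\le\nabla^2g[K,K]\le x^2+\epsilon\|K_\perp\|_F^2.$$
This proves (3.4). It also shows that $\nabla^2g$ has norm at most one. Since $(1-\frac32\tau)^{-1}\le1+\epsilon$, the rest of (i) follows.

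At $Y=h$ we have $\chi=1$ and $\nabla\chi=0$, so (ii) follows from (3.2).

On the closed support of $g$ we have $\langle Y,h\rangle\ge\tau$ and $\|Y\|_F\le\sqrt{74}/\epsilon<9/\epsilon$. This proves (iii). □

We next need many choices of $H$, with mean zero, for which $A+H$ has low rank.

**Definition 3.5** *A pair $(A,H)$ of rational diagonal $n\times n$ matrices, with $H\ne0$, is $r$-balanced if $\operatorname{rank}(A+H)\le r$ and $\{1,\dots,n\}$ is partitioned into classes on each of which $A$ is constant and the entries of $H$ sum to zero. Its orbit consists of the matrices $OHO^\top$, where $O$ acts by a rotation on each class.*

Such an $O$ commutes with $A$, so $\operatorname{rank}(A+OHO^\top)\le r$. If every class has at least three elements, the Haar mean of the orbit is zero.

**Lemma 3.6** *Let $H_0\ne0$ have rational singular values and violate (1.3) at rank $r_0$. Then, for some $N_0$, there is an $N_0r_0$-balanced pair $(A_1,H_1)$ such that the nonzero singular values of $H_1$ are those of $H_0$, each repeated $N_0$ times.*

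**Proof** By scaling, assume that the singular values are integers. Call the list of the largest $r_0$ values the head, and let $a>0$ be its sum. Let $b_1,b_2,\dots$ be the other nonzero values, with sum $b\le a$.

For each $j$, form a class on which $A_1=b_j$ and $H_1$ consists of $2a$ entries $-b_j$ and $2b_j$ copies of the head. If $b<a$, form one more class on which $A_1=0$ and $H_1$ consists of $a-b$ copies of the head and $a-b$ copies of its negative.

Every class has sum zero, and every singular value is used $N_0=2a$ times. The matrix $A_1+H_1$ vanishes outside the $2ar_0$ head positions. □

We use two sequences of balanced pairs.

**(F1)** $(A,H)=(I_N\otimes A_1,\ I_N\otimes H_1)$ for a fixed $r_1$-balanced pair, with $r=Nr_1$ and $N\to\infty$. The $N$ copies of each class are merged into one class. Here $r$ is proportional to $n$.

**(F2)** $A=\frac rnI_n$ and $H=\operatorname{Diag}(I_r,0)-A$, with one class, $r$ fixed and $n\to\infty$.

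In both sequences, for large $n$,

$$\text{every class has at least }cn\text{ elements},\qquad\|H\|_F^2\ge c\,r\|H\|^2.\tag{3.5}$$

### 3.3 Complexity analysis

Fix $\epsilon$ and one of the sequences (F1), (F2). From now on, $H$ ranges over the orbit. The next two lemmas hold for $\tilde f_H$ as well as for $f_H$, with the same proofs.

**Lemma 3.7** *Let $H$ be Haar distributed on the orbit, and let $n$ be large. An algorithm that makes $J$ queries to $f_H$ returns a $\frac12$-aligned matrix with probability at most $2(J+1)e^{-c\tau^2rn}$.*

**Proof** Fix $Y$ with $\|Y\|_F=1$. The function $O\mapsto\langle Y,OHO^\top\rangle$ has mean zero and is $2\|H\|$-Lipschitz. By Lemma 2.4 and (3.5), a fixed matrix is $\gamma$-aligned with probability at most $2e^{-c\tau^2rn}$, where $\gamma=\epsilon\tau/9$.

Fix the random bits of the algorithm and run it on $f_0$ for at most $J$ queries. These queries and its output do not depend on $H$. If none of them is $\gamma$-aligned, Lemma 3.4(iii) shows that the run on $f_H$ is identical, and so it fails. A union bound completes the proof. □

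**Lemma 3.8** *There is $c>0$ with the following property. Let $\tau=\tau(n)\in[n^{-c},\epsilon/3]$ be computable in polynomial time. Suppose that a randomized polynomial-time algorithm returns a $\frac12$-aligned matrix with probability at least $1/2$ for every explicitly given $f_H$. Then NP = RP.*

**Proof** Consider a formula in $D$ variables with exactly one satisfying assignment $w^*$. We may assume that $D$ is large. Choose $q=2^\ell$ with $D^2\le q<2D^2$. For $w\in\{0,1\}^D$, let $P_w\in\mathbb F_q[x]$ have coefficient vector $w$, and let $z_w\in\{0,1\}^{\mathbb F_q^2}$ be the indicator of its graph. Thus $\|z_w\|_2=\sqrt q$.

*Step 1: decoding.* Suppose that $\theta^6q>64D$. We claim that, given a rational $v\ne0$, we can list in polynomial time all $w$ with $|\langle v,z_w\rangle|\ge\theta\|v\|_2\sqrt q$.

Treat the two signs separately. For the positive sign, let $\mathcal S$ be the set of coordinates on which $v\ge\theta\|v\|_2/(2\sqrt q)$. Then $|\mathcal S|\le4q/\theta^2$. Points outside $\mathcal S$ contribute at most $\theta\|v\|_2\sqrt q/2$ to $\langle v,z_w\rangle$. By the Cauchy–Schwarz inequality, the graph of $P_w$ contains at least $\theta^2q/4>\sqrt{D|\mathcal S|}$ points of $\mathcal S$. Lemma 2.5 applies.

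*Step 2: encoding in the orbit.* We construct matrices $H_w$ in the orbit, with $n\le q^{O(1)}$, such that all $w$ with which a given $X$ is $\gamma$-aligned can be listed by Step 1 with $\theta=\gamma/2$. Write $Y=X-A$.

For (F1), let $\Pi$ be a permutation matrix whose cycles are the classes of $(A_1,H_1)$, and let $d$ be its order. The matrices $H^{(j)}=\Pi^jH_1\Pi^{-j}$, $j\in\mathbb Z_d$, sum to zero. Identify $\mathbb F_q$ with $\{0,1\}^\ell$ and set
$$B_x=\bigoplus_{(u,u_0)\in\mathbb Z_d^\ell\times\mathbb Z_d}H^{(u\cdot x+u_0)},\qquad H_w=\bigoplus_{\alpha\in\mathbb F_q}B_{P_w(\alpha)}.$$
Then $H_w$ lies in the orbit for $N=qd^{\ell+1}$.

If $x\ne x'$, then $x-x'$ has an entry $\pm1$. The pair $(u\cdot x+u_0,\ u\cdot x'+u_0)$ is therefore uniform on $\mathbb Z_d^2$. So the matrices $B_x$ are mutually orthogonal and have equal norms. Let $\mathcal E$ send the coordinate vector of $(\alpha,x)$ to $B_x$ placed in block $\alpha$. This map is a multiple of an isometry, and $\mathcal Ez_w=H_w$. We apply Step 1 to $v=\mathcal E^*Y$.

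For (F2), take $n=rq^2$ and $H_w=I_r\otimes(z_wz_w^\top/q)-A$. Let $M$ be the sum of the $r$ diagonal blocks of the traceless part of $Y$. Then
$$\langle Y,H_w\rangle=z_w^\top Mz_w/q,\qquad\|M\|_F\le\sqrt r\|Y\|_F,\qquad\|H_w\|_F\ge\sqrt r/2.$$
Alignment thus implies $M\ne0$ and $\|Mz_w\|_2\ge\frac\gamma2\|M\|_F\sqrt q$. Some nonzero row $v$ of $M$ then has $|\langle v,z_w\rangle|\ge\frac\gamma2\|v\|_2\sqrt q$. We apply Step 1 to every nonzero row.

Choose $c$ so that $n^{-c}\ge q^{-1/13}$. With $\gamma=\epsilon\tau/9$, the condition $(\gamma/2)^6q>64D$ holds for large $D$.

*Step 3: the program.* On input $X$, list the candidates $w$ and test each one in the formula. If one satisfies it, evaluate $f_{H_w}$ and its gradient. Otherwise, evaluate $f_0$ and its gradient. By Lemma 3.4(iii), this program computes $f_{H_{w^*}}$ at every input. It can be written down without knowing $w^*$.

Give this program to the assumed algorithm. Decoding its aligned output reveals $w^*$, and Lemma 2.6 applies. □

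**Lemma 3.9** *For either sequence, stable recovery is intractable on the class of losses $f_H$, where $H$ ranges over the orbits and $0<\tau\le\epsilon/3$. This remains true after multiplication by a fixed positive rational number. In (F2), one may also add a fixed rational multiple of $(\operatorname{tr}X-r)^2$.*

**Proof** Take $Z=A+H$ and $\eta=\frac32\tau\|H\|$. This value of $\eta$ is the same throughout the orbit. By (3.5), a suitable $\tau$ of order $1/C$ gives $C\sqrt r\eta\le\frac12\|H\|_F$. Every matrix within this distance of $A+H$ is $\frac12$-aligned. Lemmas 3.7 and 3.8 now give the two parts of Definition 2.3.

Scaling the loss changes only the constants. The added term does not depend on $H$, and its gradient vanishes at $Z$. □

**Theorem 3.10** *Let $H_0\ne0$ have rational singular values and violate the null space property (1.3) at rank $r_0$. For every $\epsilon>0$, stable recovery is intractable, with $r$ proportional to $n$, on convex losses that satisfy*
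$$(1-\epsilon)\big(\|K\|_F^2-\langle K,h\rangle^2\big)\le\nabla^2f(X)[K,K]\le(1+\epsilon)\|K\|_F^2\qquad\text{for all }X,K.$$
*Here $h$ depends on $f$, $\|h\|_F=1$, and the nonzero singular values of $h$ are proportional to those of $H_0$, each repeated $r/r_0$ times.*

**Proof** We may decrease $\epsilon$ to a rational number at most $1/2$. Apply Lemmas 3.4 and 3.9 to the sequence (F1) built from Lemma 3.6. □

**Remark 3.11** If $\|\mathcal A\|\le1$ and $\mathcal A(h)=0$, then $\|\mathcal A(K)\|_2^2\le\|K\|_F^2-\langle K,h\rangle^2$. Up to the factors $1\pm\epsilon$, the hard losses therefore have the same smoothness bound as any such least squares loss, and at least its curvature in every direction. Theorem 3.10 thus applies to any lower curvature assumption that admits these null vectors with some slack.

**Theorem 3.12** *Let $t\ge4/3$, $0<\delta<1$ and $s=\lceil tr\rceil$.*

*(i) If $\delta<\delta_t$, stable recovery with a constant factor is solvable in polynomial time for convex losses satisfying $\mathrm{RIP}(\delta,s)$.*

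*(ii) If $\delta>\delta_t$, stable recovery is intractable for these losses. The hard instances have $r$ proportional to $n$ and a globally $(1+\delta)$-Lipschitz gradient.*

*(iii) If $\delta>\delta_t$ and convexity is not required, the noiseless problem is also hard. Consider losses that are bounded below, have Lipschitz gradient, satisfy $\mathrm{RIP}(\delta,s)$, and have $\nabla f(Z)=0$ with $\operatorname{rank}Z=r$. Finding $X$ with $\|X-Z\|_F\le\frac13\|Z\|_F$ needs $e^{\Omega(n^2)}$ queries in the worst case. It is impossible in randomized polynomial time unless NP = RP.*

**Proof** Part (i) is Theorem 3.3.

Put $\nu_t=t-1+\sqrt{t(t-1)}$, which is at least one because $t\ge4/3$. Choose a rational $\nu>\nu_t$ and an integer $r_1\ge1$ such that $n_1=(1+\nu)r_1$ is an integer. Use (F1) with one class and
$$A_1=\frac{I_{n_1}}{1+\nu},\qquad A_1+H_1=\operatorname{Diag}(I_{r_1},0).\tag{3.6}$$

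The singular values of $H$ are proportional to $1$, repeated $r$ times, and $1/\nu$, repeated $\nu r$ times. By (2.1), every $K\ne0$ of rank at most $s$ satisfies
$$\frac{\|K_\perp\|_F^2}{\|K\|_F^2}\ge1-\frac{1+(s/r-1)/\nu^2}{1+1/\nu}=\frac{\nu-(s/r-1)}{\nu(\nu+1)}.$$
As $r\to\infty$ and $\nu\to\nu_t$, the right-hand side tends to
$$\frac1{(\sqrt t+\sqrt{t-1})^2}=\frac{1-\delta_t}{1+\delta_t}.$$

Take $\nu$ close to $\nu_t$, $\epsilon$ small, and a rational $\beta\in(1,2)$ close to $1+\delta_t$. By Lemma 3.4(i), both $\beta f_H$ and $\beta\tilde f_H$ satisfy $\mathrm{RIP}(\delta,s)$ for large $r$, and both have $(1+\delta)$-Lipschitz gradient. Lemma 3.9 proves (ii).

For (iii), use $\beta\tilde f_H$, which is bounded below because $g$ is bounded. We have $\|Z\|_F^2=r$ and $\|H\|_F^2=r\nu/(1+\nu)\ge r/2$. Hence $\frac13\|Z\|_F\le\frac12\|H\|_F$, and a successful output is $\frac12$-aligned. Apply Lemmas 3.7 and 3.8 with $\tau=\epsilon/3$. □

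The matrices $H_w$ used for (F1) are diagonal. Restricting the losses to diagonal matrices therefore gives the same NP-hardness thresholds for sparse vectors.

## 4 Consequences and extensions

### 4.1 The $\ell_p$ regularized problem

The model (1.1) identifies $Z$ on the hard instances, although no efficient algorithm can do so.

**Theorem 4.1** *Let $0<p<1$, $t\ge4/3$, $\delta_t<\delta<1$ and $\xi>0$. There are $\lambda>0$ and a family of nonnegative convex losses satisfying $\mathrm{RIP}(\delta,\lceil tr\rceil)$, with $r$ proportional to $n$, that has the following properties.*

*(i) Each loss has a matrix $Z$ of rank $r$ with $\|\nabla f(Z)\|_F\le\xi\|Z\|_F$. Every global minimizer of (1.1) lies within $\xi\|Z\|_F$ of $Z$.*

*(ii) Finding $X$ with $F(X)\le(t+\sqrt{t^2-t})^{1-p}\min F$ needs $e^{\Omega(n^2)}$ queries. It is impossible in randomized polynomial time unless NP = RP.*

**Proof** Use $f=\beta f_H$ from the proof of Theorem 3.12, with $\lambda$ rational and $\tau=\lambda^2$. All asymptotic notation in this proof refers to $\lambda\to0$ and is uniform in $n$. Put $\alpha=(1+\nu_t)^{1-p}$, which is the factor in (ii).

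Since $f(A)=0$ and $\nabla f(A)=0$, (3.4) gives $f(X)\ge\frac14\|(X-A)_\perp\|_F^2$. Convexity gives $f(Z)\le\langle\nabla f(Z),H\rangle\le3\tau r$. Hence $\min F\le\lambda r(1+3\lambda)$.

Suppose that $F(X)\le\alpha'\min F$ with $1\le\alpha'\le\alpha$. Let $X'=A+yH$ be the orthogonal projection of $X$ onto the line $A+\mathbb RH$. Then $\|X-X'\|_F^2=O(\lambda r)$. By (2.2) and Hölder's inequality,
$$\big|\|X\|_p^p-\|X'\|_p^p\big|\le n^{1-p/2}\|X-X'\|_F^p=o(r).$$

Put $u=\nu(1-y)/(1+\nu)$. The eigenvalues of $X'$ are $1-u$, repeated $r$ times, and $u/\nu$, repeated $\nu r$ times. Therefore
$$|1-u|^p+\nu^{1-p}|u|^p\le\alpha'+o(1).\tag{4.1}$$

The left-hand side is at least $1+(\nu^{1-p}-1)|u|^p$, and $\nu>1$. For $\alpha'=1$ this gives $y=1+o(1)$. Together with Lemma 3.4(ii), this proves (i) for small $\lambda$.

At $y=0$, the left-hand side of (4.1) equals $(1+\nu)^{1-p}>\alpha$. So for $\alpha'=\alpha$, the number $|y|$ is bounded away from zero, and $X$ is $\frac12$-aligned once $\lambda$ is small. Fix such a $\lambda$ and apply Lemmas 3.7 and 3.8. □

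SVHT and the proximal reweighted methods access $f$ only through values and gradients. The query bound therefore applies to them with any step sizes, smoothing parameters, continuation rules or random restarts.

### 4.2 Fixed rank

Fix $r,k\ge1$ and $s\ge2r$, and put

$$\omega=1+\sqrt{\frac{s-r}k},\qquad\beta=1+\frac{s-r+\sqrt{k(s-r)}}r,\qquad\kappa^*=\beta+\frac{\omega k}r=1+\frac{(\sqrt k+\sqrt{s-r})^2}r.$$

**Lemma 4.2** *Let $Z$ be an orthogonal projection of rank $r$, and let*
$$Q^+(K)=\beta\|K\|_F^2+\frac\omega r(\operatorname{tr}K)^2,\qquad Q^-(K)=Q^+(K)-\frac\beta r\langle K,Z\rangle^2.$$
*Then $Q^+(K)\le\kappa^*\|K\|_F^2$ for $\operatorname{rank}K\le k$, and $Q^-(K)\ge\|K\|_F^2$ for $\operatorname{rank}K\le s$.*

**Proof** The first bound follows from $(\operatorname{tr}K)^2\le k\|K\|_F^2$.

For the second, put $y=\langle K,Z\rangle/\sqrt r$ and $x=\operatorname{tr}K/\sqrt r$. Expanding both sides shows that
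$$(\beta\omega-1)(\beta y^2-\omega x^2)=\omega(\beta y-x)^2-\beta(y-\omega x)^2.$$
We have $\beta\ge2$ and $(s-r)/r=(\beta-1)(\omega-1)/\omega$. Applying (2.1) to $\beta Z-I$ gives
$$(\beta y-x)^2\le\Big((\beta-1)^2+\frac{s-r}r\Big)\|K\|_F^2=\frac{(\beta-1)(\beta\omega-1)}\omega\|K\|_F^2.$$
Hence $\beta y^2-\omega x^2\le(\beta-1)\|K\|_F^2$, which is the claim. □

**Theorem 4.3** *Fix $r,k\ge1$ and $s\ge2r$. If $L/\mu>\kappa^*$, stable recovery at rank $r$ is intractable for convex losses satisfying $\mathrm{RC}(\mu,s;L,k)$. In particular:*

*(i) For $k\ge r$ and $s=r+k$, the problem is solvable in polynomial time if $L/\mu<1+4k/r$, and is intractable if $L/\mu>1+4k/r$.*

*(ii) Under $\mathrm{RIP}(\delta,2r)$ with $\delta>(7+4\sqrt2)/17\approx0.7445$, the problem is intractable for every fixed $r$.*

**Proof** By scaling, assume that $\mu<1$ and $L>\kappa^*$. Use (F2) and the convex loss
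$$f=\beta f_H+\frac\omega{2r}(\operatorname{tr}X-r)^2.$$
Since $\langle h,Z/\sqrt r\rangle=\sqrt{1-r/n}$, inequality (3.4) gives
$$Q^-(K)-\beta\big(\epsilon+\sqrt{r/n}\big)\|K\|_F^2\le\nabla^2f[K,K]\le Q^+(K)+\beta\epsilon\|K\|_F^2.$$
By Lemma 4.2, the required curvature bounds hold for small $\epsilon$ and large $n$. They continue to hold when $\beta$ and $\omega$ are replaced by nearby rational numbers. Lemma 3.9 gives intractability.

For $s=r+k$ we have $\kappa^*=1+4k/r$, so (i) follows with Theorem 3.3. For $k=s=2r$ we have $\kappa^*=4+2\sqrt2$, which gives (ii). □

### 4.3 Least squares

For least squares losses, we hide $Z$ among many almost null directions. The construction uses a Gaussian design with a negative spike, as in [10]. The truncated likelihood argument is in the spirit of [18].

**Theorem 4.4** *Fix $r,k\ge1$, $s\ge2r$ and $L/\mu>\kappa^*$. Consider losses (1.2) on $n\times n$ matrices that have $O(n)$ measurements and satisfy $\mathrm{RC}(\mu,s;L,k)$. Suppose that an algorithm knows $b$ and accesses $\mathcal A$ only through products with $\mathcal A$ and $\mathcal A^*$. If it has factor $C\ge2$, then it needs at least $cn/\log C-1$ products, for all large $n$ divisible by $r$.*

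**Proof** Again assume that $\mu<1$ and $L>\kappa^*$. Let $z$ be uniform on the unit sphere of $\mathbb R^{n/r}$. Put $Z=I_r\otimes zz^\top$ and $e=Z/\sqrt r$, regarded as vectors in $\mathbb R^{n^2}$. Let $G$ be an $l\times n^2$ standard Gaussian matrix, let $0<\xi<1$, and set
$$B=G\big(I-(1-\xi)ee^\top\big),\qquad\mathcal A(X)=\Big(\sqrt{\omega/r}\,\operatorname{tr}X,\ \sqrt{\beta/l}\,BX\Big),\qquad b=(\sqrt{\omega r},\,0).$$

By [3], for $l=C_3n$ with $C_3$ large, $G/\sqrt l$ has restricted isometry constant at most $\epsilon$ at rank $\max\{s,k\}+r$, with probability $1-o(1)$. On this event, Lemma 4.2 gives the required curvature bounds when $\epsilon$ is small. Also,
$$\|\nabla f(Z)\|\le\sqrt L\,\|\mathcal A(Z)-b\|_2\le2\xi\sqrt{L\beta r}=:\eta.$$
Choose $\xi=c/C$, so that a successful output lies within $\sqrt r/2$ of $Z$.

Suppose that the algorithm uses $J$ products. We may regard them as products with $B$ and $B^\top$, and we count the output as one more proposed input to $B$. Fix $0<\theta\le1/2$. Stop the run, without answering the current query, as soon as the projection of $e$ onto the span of the proposed inputs to $B$ has squared norm above $\theta$. Call this event $\mathcal D$. Success implies $\mathcal D$.

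Let $\mathbb P_0$ be the law under which $B$ is standard Gaussian and independent of $z$. Given $z$, the density of the true law with respect to $\mathbb P_0$ is
$$\prod_{i=1}^l\xi^{-1}\exp\Big(-\tfrac12(\xi^{-2}-1)(v_i^\top Be)^2\Big)\tag{4.2}$$
for any orthonormal basis $(v_i)$ of $\mathbb R^l$.

Condition on $z$ and on the stopped run, and choose the basis so that its first vectors span the inputs to $B^\top$. These vectors give at most $J$ factors, each at most $\xi^{-1}$. Under $\mathbb P_0$, the unobserved block of $B$ is still standard Gaussian. The remaining numbers $v_i^\top Be$ are therefore independent Gaussians of variance $\sigma^2\ge1-\theta$. Each of their factors has conditional mean at most
$$\big(\xi^2+(1-\xi^2)\sigma^2\big)^{-1/2}\le(1-\theta)^{-1/2}\le e^\theta.$$
Consequently,
$$\mathbb P(\mathcal D)\le\xi^{-J}e^{l\theta}\,\mathbb P_0(\mathcal D).\tag{4.3}$$

Under $\mathbb P_0$, the unstopped run is independent of $z$. Take a $\frac12$-net, of size at most $5^{J+1}$, of the unit sphere in the span of its inputs to $B$. On $\mathcal D$, some net point $Y$ has $\langle Y,e\rangle\ge\sqrt\theta/2$.

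For fixed $Y$, write $\langle Y,e\rangle=z^\top Mz$ with $M$ symmetric and $\|M\|_F\le1$. At most $16/\theta$ eigenvalues of $M$ exceed $\sqrt\theta/4$. If $z^\top Mz\ge\sqrt\theta/2$, the projection of $z$ onto the span of their eigenvectors has squared norm at least $\sqrt\theta/4$. Use a second $\frac12$-net in this span, and the spherical cap bound $\mathbb P(\langle z,v\rangle\ge u)\le e^{-nu^2/(2r)}$ for unit $v$. We obtain
$$\mathbb P_0(\mathcal D)\le5^{J+1+16/\theta}e^{-n\sqrt\theta/(32r)}.$$

Finally, fix $\theta$ so small that $C_3\theta\le\sqrt\theta/(64r)$. By (4.3), success with probability $\frac12-o(1)$ forces $(J+1)\log(5/\xi)\ge cn$. □

For $s=r+k$ and $k\ge r$, Theorems 3.3 and 4.4 show that least squares also has a transition at $L/\mu=1+4k/r$. Below it, the number of products is independent of $n$. Above it, a constant factor requires as many products, up to a constant, as reading the whole operator.

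## 5 Conclusion

For smooth convex losses, the sharp restricted isometry threshold of the nuclear norm, at every order $tr$ with $t\ge4/3$, is the threshold for all efficient stable recovery algorithms. The $\ell_p$ model can identify the target beyond it, but neither SVHT nor any other efficient method can do so in the worst case. The lower bound is unconditional in the query model, and it assumes only NP ≠ RP for explicitly given losses. A guarantee beyond the threshold must use more than these curvature bounds, for example randomness of the measurements or a special form of the loss.

We have not proved a superpolynomial lower bound for least squares. We also have not determined the threshold in terms of $\mathrm{RIP}(\delta,2r)$ at a fixed rank, which our results place between $1/\sqrt2$ and $(7+4\sqrt2)/17$.
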